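# When the Odds Are Stacked: Sign and Consistency of the Likelihood Ratio Estimator of Missing Information

Claude

*Autonomous unpublished manuscript*

*Abstract:* Chan and Meng estimate the odds of missing information by comparing the likelihood ratio statistics of $m$ imputed data sets with that of their stack. The estimator has two known defects: (i) it can be negative; and (ii) it can be inconsistent under the alternative. We ask which analyses suffer from which defect. For nested hierarchical log-linear models that leave the fully observed margin unrestricted, we give necessary and sufficient conditions for each, in terms of the two model formulas and the list of incomplete variables. The criterion for the sign also holds for Gaussian graphical models. Under equal fractions of missing information, no such log-linear test escapes both defects: if the estimator is always non-negative, then its limit is never too small and is sometimes too large. For a goodness-of-fit test with no fully observed variable, the estimator is consistent at every alternative exactly when the model is decomposable. Otherwise its limit is unbounded below, contrary to a published claim.

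## 1. Two Defects and a Question

### 1.1 The Need to Know When Stacking Fails

Multiple imputation (MI) hands the analyst $m\ge2$ completed data sets $X^{(1)},\dots,X^{(m)}$, each with $n$ rows. Let $\mathcal D_L$ be a routine that returns the complete-data likelihood ratio test (LRT) statistic for $k$ restrictions. Improving on Meng and Rubin (1992), Chan and Meng (2022) also apply it to the stacked data set $X^{(1:m)}$, and form

$$
\bar d_L=\frac1m\sum_{\ell=1}^m\mathcal D_L(X^{(\ell)}),\qquad
\hat d_L=\frac{\mathcal D_L(X^{(1:m)})}{m},\qquad
\hat r_L=\frac{m+1}{k(m-1)}(\bar d_L-\hat d_L).
$$

Here $\hat r_L$ estimates $r_m=(1+1/m)r$, where $r$ is the odds of missing information. The test statistic is $\hat d_L/\{k(1+\hat r_L)\}$, usually with $\hat r_L$ truncated at zero.

They point out that $\hat r_L$ may be negative and may be inconsistent, and trace both problems to nuisance parameters. Their preferred estimator $\hat r_L^\lozenge$ has neither problem, but it assumes an equal fraction of missing information (EFMI) for all parameters. Thus $\hat r_L$ remains in use (Grund, Lüdtke and Robitzsch, 2023), and similar differences underlie the tests of Chan (2022).

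Little is known about when the defects occur. Proposition 1 of Chan and Meng (2022) gives $\hat r_L\ge0$ for separable likelihoods. Their Corollary 1(ii) asserts a non-negative limit under every alternative. The theory of Chan (2022) concerns local alternatives, where neither defect is visible.

An analyst knows the two models being compared and which columns contain imputed values. Is that enough to tell whether either defect can occur?

### 1.2 Summary of the Findings

We answer this question for contingency tables, the setting of the data example in Meng and Rubin (1992) and Chan and Meng (2022).

- **Sign.** The estimator is always non-negative if and only if certain explicit sets of variables are terms of the null model (Theorem 1). The same rule governs Gaussian graphical models (Theorem 2).
- **Limit.** Under EFMI, every test falls into one of three combinatorially defined classes. The limit is always correct, or errs only upward, or is unbounded below (Theorem 3).
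- **Incompatibility.** Guaranteed non-negativity rules out consistency (Corollary 1).
- **Decomposability.** For goodness-of-fit tests, consistency characterizes decomposable models. So does a finite-sample inequality between $\hat r_L$ and $\hat r_L^\lozenge$, whose best constant we find (Theorem 4).

Several ingredients are borrowed. The simplest sufficient case of Theorem 1 is the convexity of mutual information in the channel (Cover and Thomas, 2006, Theorem 2.7.4). The collapsibility argument is due to Asmussen and Edwards (1983). The decomposition into blocks is due to Leimer (1993) and Malvestuto and Moscarini (2000). The matrix $J^{-1}K$ below is familiar from misspecified likelihood theory (Takeuchi, 1976; Kent, 1982). Bedrick (1983) and Rao and Scott (1984) showed, for survey data, that traces of this kind simplify when the fitted table has a closed form. To our knowledge the classifications are new, and most of the work lies in their necessity parts.

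Section 4 gives examples and Section 5 concludes. Appendices A and B contain auxiliary results and proofs.

### 1.3 Notation and Complete-Data Tests

Let $Y_v$, $v\in V$, be finitely many categorical variables, each with finitely many levels that include $0$ and $1$. A *table* is a probability distribution $p$ on the cells. It has margins $p_W$ and marginal entropies $H(W)$, for $W\subseteq V$. The variables in $A\subseteq V$ are *complete*, that is, always observed. Those in $B=V\setminus A$ are *incomplete*.

A hierarchical model is a family $\Delta$ of subsets of $V$, called *terms*, that contains all singletons and is closed under taking subsets. Let $L(\Delta)$ be the span of the functions that depend on a single term. Let $M(\Delta)$ be the set of positive tables with $\log p\in L(\Delta)$. We write $\Delta|W$ for the terms contained in $W$.

Two variables are *$\Delta$-adjacent* if they form a term. Paths, components and separation refer to this graph. The *boundary* of a set consists of its neighbors outside it.

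The *$\Delta$-fiber* of $p$ is the set of tables that share its margins on all terms. We use the following standard facts (Lauritzen, 1996, Chapter 4; Csiszár and Shields, 2004, Chapter 3). The fiber has a unique entropy maximizer $p^\Delta$, whose support contains that of every other member. It is the only member in the closure of $M(\Delta)$, and hence it is continuous in $p$. Its entropy equals $-\sup_{q\in M(\Delta)}\sum_x p(x)\log q(x)$.

We test $\Delta_0$ against $\Delta_1\supsetneq\Delta_0$, and call the terms in $\Delta_1\setminus\Delta_0$ *tested*. Let $H_i(W)$ be the maximum entropy in the $(\Delta_i|W)$-fiber of $p_W$, and put $D(p)=H_0(V)-H_1(V)$. If the completed tables are $p^{(1)},\dots,p^{(m)}$, with average $\bar p$, then

$$
\bar d_L-\hat d_L=2n\Big\{\frac1m\sum_{\ell=1}^m D(p^{(\ell)})-D(\bar p)\Big\}.\tag{1.1}
$$

All the completed tables have the same $A$-margin.

## 2. The Sign in Finite Samples

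### 2.1 A Criterion for Contingency Tables

We assume $A\in\Delta_1$, so that the full model does not restrict the complete variables. This covers saturated alternatives, logit models with complete covariates, and the case $A=\emptyset$.

Let $B_1,B_2,\dots$ be the $\Delta_1$-components of $B$. Let $B_j^*$ consist of the variables of $B_j$ that occur in a tested term. Let $A_j$ consist of the complete variables that are $\Delta_0$-adjacent to $B_j$.

**Condition 1.** For every $j$, the set $A_j\cup B_j^*$ is a term of $\Delta_0$.

**Theorem 1.** *Assume $A\in\Delta_1$ and fix $m\ge2$. The following are equivalent:*

*(i) $\hat r_L\ge0$ for all $n$ and all completed data sets that agree in the columns $A$;*

*(ii) $D$ is convex on every set of tables with a given $A$-margin;*

*(iii) Condition 1 holds.*

*If they fail, $\hat r_L$ can be negative of order $n$, even when an arbitrarily small fraction of the rows is incomplete and each of those rows lacks only one entry.*

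Against a saturated alternative, Condition 1 allows just one kind of restriction on the incomplete variables. They must be jointly independent of some complete variables, given the other complete variables.

When $A=\emptyset$, Condition 1 always fails, because each tested term lies in some $B_j^*$. Separability would give $\hat r_L\ge0$ for every $A$. Hence Proposition 1 of Chan and Meng (2022) applies to none of these tests, and any guarantee must come from the pattern of missingness.

### 2.2 Gaussian Graphical Models

**Theorem 2.** *Let $\Delta_0\subsetneq\Delta_1$ be the families of cliques, maximal or not, of two graphs on $V$, and let $A\in\Delta_1$. Consider the LRT between the corresponding Gaussian graphical models with unrestricted means. Then Condition 1 holds if and only if $\hat r_L\ge0$ for all completed data sets that agree in the columns $A$ and have nonsingular sample covariance matrices.*

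## 3. The Limit under a Fixed Alternative

### 3.1 The Limiting Distribution

We now assume $A\in\Delta_0$, so that the test concerns the law of $Y_B$ given $Y_A$. The next assumption expresses proper imputation and EFMI for that conditional model. For $A=\emptyset$, it corresponds to Assumptions 3 and 4 of Chan and Meng (2022).

**Assumption 1.** The true table is $p\in M(\Delta_1)$. As $n\to\infty$, each $p^{(\ell)}\to p$ in probability, and $\sqrt n\,(p^{(\ell)}-\bar p)\Rightarrow Z_\ell-\bar Z$ jointly in $\ell$. The $Z_\ell$ are i.i.d. centered Gaussian arrays and, for some $r>0$,

$$
\operatorname{Var}\Big\{\sum_x f(x)Z_\ell(x)\Big\}=r\,\mathrm E_p\operatorname{Var}_p(f\mid Y_A),\qquad f\in L(\Delta_1).
$$

The standard example has $Y_B$ missing completely at random in a fraction $r/(1+r)$ of the rows, with imputations drawn from the posterior predictive distribution.

Let $T$ be a basis of $L(\Delta_1)$ modulo functions of $Y_A$, and let $h$ be its length. Choose it so that its first $h-k$ entries, $T_0$, form such a basis for $L(\Delta_0)$. With $q=p^{\Delta_0}$, put

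$$
J=\mathrm E_q\operatorname{Var}_q(T_0\mid Y_A),\qquad K=\mathrm E_p\operatorname{Var}_p(T_0\mid Y_A).
$$

Let $\lambda_1,\dots,\lambda_{h-k}>0$ be the eigenvalues of $J^{-1}K$.

**Lemma 1.** *Under Assumption 1, as $n\to\infty$,*

$$
\hat r_L\Rightarrow\frac{r_m}{k(m-1)}\Big\{\chi^2_{k(m-1)}+\sum_{i=1}^{h-k}(1-\lambda_i)\chi^2_{m-1,i}\Big\},\tag{3.1}
$$

*where the chi-squared variables are independent. As $m\to\infty$, this limit converges in probability to*

$$
r_0(p)=r\{h-\operatorname{tr}(J^{-1}K)\}/k.\tag{3.2}
$$

### 3.2 Three Classes of Tests

Call $W\subseteq V$ *prime* if there is no term $S\in\Delta_0|W$, possibly empty, such that $W\setminus S$ has two or more $\Delta_0$-components. The maximal prime sets are the *blocks* of $\Delta_0$. The model is decomposable exactly when every block is a term.

The *$\Delta_i$-gate* of a block $P$ is the set of vertices at which $\Delta_i$-paths starting in $A$ first meet $P$. It includes $A\cap P$.

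**Condition 2.** For every block $P$, the model $\Delta_0$ contains every term of $\Delta_1|P$, as well as the $\Delta_1$-boundary of every $\Delta_1$-component of $V\setminus P$.

**Condition 3.** Every block has the same gate in $\Delta_0$ as in $\Delta_1$.

Condition 2 holds automatically for a decomposable null model. Condition 3 holds automatically when $A=\emptyset$.

**Theorem 3.** *Assume $A\in\Delta_0$ and Assumption 1. Fix $r$, and let $p$ range over $M(\Delta_1)$.*

*(i) If Condition 2 fails, then $\inf_p r_0(p)=-\infty$. Moreover, for all $m\ge2$ and $c,\delta>0$, some $p$ has $\lim_{n}\Pr(\hat r_L<-c)>1-\delta$.*

*(ii) If Condition 2 holds, then $r\le r_0(p)\le rh/k$ for all $p$.*

*(iii) We have $r_0(p)=r$ for all $p$ if and only if Conditions 2 and 3 both hold.*

Thus the claim $r_0\ge0$ in Corollary 1(ii) of Chan and Meng (2022) is true in this setting exactly under Condition 2. Their expansion discards the variation of the information matrices across imputations, which matters at a fixed alternative. Their recommended test uses $\hat r_L^\lozenge$ and is unaffected.

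**Corollary 1.** *In the setting of Theorem 3, suppose $\hat r_L\ge0$ for all completed data sets. Then $r_0(p)\ge r$ for all $p$, and $r_0(p)>r$ for some $p$.*

### 3.3 A Characterization of Decomposability

For a saturated alternative and $A=\emptyset$, the robust estimator is

$$
\hat r_L^\lozenge=\frac{2n(m+1)}{h(m-1)}\Big\{H(\bar p)-\frac1m\sum_{\ell=1}^m H(p^{(\ell)})\Big\},
$$

where $H(p)$ is the entropy of the whole table.

**Theorem 4.** *Let $\Delta_1$ be saturated, $A=\emptyset$ and $m\ge2$. The following are equivalent:*

*(i) $\Delta_0$ is decomposable;*

*(ii) $r_0(p)=r$ for all positive $p$;*

*(iii) $r_0$ is bounded below;*

*(iv) for some finite $c$, all completed data sets satisfy $k\hat r_L\ge-c\,h\,\hat r_L^\lozenge$.*

*In that case the smallest such $c$ is $g-1$, where $g$ is the number of maximal terms of $\Delta_0$.*

This result has a reading outside MI, because $\operatorname{tr}(J^{-1}K)$ is here Takeuchi's model selection penalty. For a decomposable model, it equals Akaike's penalty at every true table. For every other hierarchical model, it is unbounded.

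## 4. Examples and Findings

### 4.1 Small Tables

The following tests cover every possible combination of behaviors. Models are listed by their maximal terms.

| Null model | Full model | $A$ | Always $\hat r_L\ge0$? | Limit $r_0$ |
|---|---|---|---|---|
| [1][2] | [12] | $\emptyset$ | no | equals $r$ |
| [1][2] | [12] | $\{1\}$ | yes | errs upward |
| [13][23] | [123] | $\{3\}$ | no | equals $r$ |
| [13][23] | [123] | $\{1\}$ | no | errs upward |
| [13][23] | [123] | $\{1,3\}$ | yes | errs upward |
| [12][13][23] | [123] | any null term | no | unbounded below |
| [123][14][24] | [123][14][24][34] | $\{1,2,3\}$ | no | unbounded below |

The last row is an everyday analysis. It tests one of three factors in an additive logistic regression whose response has been imputed.

### 4.2 A Negative Limit

Test for no three-way interaction in a $2\times2\times2$ table, with $A=\emptyset$. Let $p$ be proportional to $(5,5,5,5)$ on the cells with even coordinate sum, and to $(6,6,105,105)$ on the others. On the same scale, the null fit $q$ is $(10,10,10,10)$ and $(1,1,100,100)$. Equation (B.2) gives

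$$
\operatorname{tr}(J^{-1}K)=\sum_x\frac{p(x)}{q(x)}-\frac{\sum_x p(x)/q(x)^2}{\sum_x 1/q(x)}-1=10.05.
$$

Since $h=7$ and $k=1$, we get $r_0=-3.05\,r$.

If at least a quarter of the information is missing, then $1+r_0<0$. As $n$ and then $m$ grow, the power of the untruncated test therefore tends to zero. The truncated estimator reports that no information is missing.

### 4.3 The Examples of Chan and Meng

In their care–survival data, only the clinic is incomplete. Both of their null models satisfy Condition 1, so truncation is never needed there, whatever the imputations.

They also observe that the estimator was never negative in their normal simulation. Convexity explains this too. To test $C\mu=0$ with unknown covariance, put $z_i=CX_i$ and $S=n^{-1}\sum_i z_iz_i^\top$. The LRT statistic is $-n\log(1-\bar z^\top S^{-1}\bar z)$. This is convex in $(\bar z,S)$, and stacking averages these moments.

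## 5. Conclusion, Limitations and Future Work

For the log-linear tests studied here, the two defects of $\hat r_L$ are governed by different conditions, and both can be diagnosed without seeing the data. Under EFMI, at least one of them is always present. Three questions remain.

- Theorem 1 assumes $A\in\Delta_1$. We have no criterion when the full model restricts the complete variables.
- Theorem 3 assumes EFMI and $A\in\Delta_0$. Without EFMI, the limit also depends on the missing-data mechanism.
- For Gaussian graphical models, we have classified the sign but not the limit.

## Appendix A. Auxiliary Results

In the constructions below, unmentioned variables equal $0$. They then equal $0$ throughout the fiber and can be ignored. The notation $Y_Q\equiv z$ means that every variable in $Q$ equals $z$. If $Q$ is $\Delta$-connected, its variables remain equal throughout the $\Delta$-fiber. A table is *$\Delta$-rigid* if it is alone in its fiber. A rigid table lies in the closure of $M(\Delta)$.

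Suppose $S=W\cap W'\in\Delta_i$ separates $W\setminus S$ from $W'\setminus S$ in $\Delta_i|(W\cup W')$. Then

$$
H_i(W\cup W')=H_i(W)+H_i(W')-H(S).\tag{A.1}
$$

Submodularity of entropy gives "$\le$". Joining the two maximizers independently given $Y_S$ gives equality.

Call a cell of $\{0,1\}^G$ even or odd according to its coordinate sum. Let $\chi$ equal $1$ on even cells and $-1$ on odd cells. Once some $y\in G$ has been chosen, $x'$ denotes the cell $x$ with its $y$-coordinate flipped.

**Lemma A.1.** *Let $|G|\ge2$, and suppose that all proper subsets of $G$ belong to $\Delta$.*

*(a) Two non-negative measures on $\{0,1\}^G$ with the same proper margins differ by a multiple of $\chi$. They coincide if one of them vanishes at an even cell and at an odd cell.*

*(b) Let $G\notin\Delta$, and let $q$ lie in the closure of $M(\Delta)$. With the other variables held fixed, the product of $q$ over the even cells equals its product over the odd cells.*

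*(c) Let $Q$ be $\Delta$-connected, disjoint from $G$, and $\Delta$-adjacent to every vertex of $G$. Let $Y_G$ be binary and avoid some odd cell, and let $Y_Q\equiv1\{Y_G=c\}$ for an even cell $c$. This table is $\Delta$-rigid.*

*(d) Let $\Delta=\Delta_0$, $G\notin\Delta_0$, $|G|\ge3$ and $y\in G$. Choose distinct even cells $c,e_1,e_2$. Let $p^i$ be uniform on the even cells, except that $e_i$ is replaced by $e_i'$. Then $p^1$ and $p^2$ have the same margin on $G\setminus\{y\}$. The quantity $H_0(G)-H(G)$ vanishes at both tables and is positive at their average.*

*Proof.* On the cube, the functions of proper subsets of $G$ span the orthogonal complement of $\chi$. This gives (a). It also gives (b) for positive $q$, and hence for limits.

For (c), every member of the fiber has $Y_Q\equiv z$ for a binary $z$ with the given law. The pairwise margins force $Y_G=c$ when $z=1$. Subtracting this mass determines the proper margins of the part with $z=0$. In the given table, that part vanishes at $c$ and at an odd cell, so (a) applies.

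For (d), both margins are uniform. The table $p^i$ vanishes at $e_i$ and $c'$, so it is rigid by (a). The average charges every even cell but not $c'$. Subtracting a small multiple of $\chi$ stays in its fiber and charges $c'$, so the average is not the entropy maximizer. ∎

**Lemma A.2.** *(a) The blocks can be ordered $P_1,P_2,\dots$, starting from any block, with the following property. For $i\ge2$, the set $S_i=P_i\cap\bigcup_{j<i}P_j$ is a term of $\Delta_0$, lies in one earlier block, and separates $P_i$ from all earlier blocks. We put $S_1=\emptyset$.*

*(b) For every table $p$ and block $P$, the $P$-margin of $q=p^{\Delta_0}$ is $(p_P)^{\Delta_0|P}$.*

*(c) Under Condition 2, $q_P=p_P$ for every $p\in M(\Delta_1)$ and every block $P$.*

*Proof.* We show by induction that the blocks form a junction tree in which neighbors intersect in terms. This is trivial if $V$ is prime. Otherwise, split $V$ into two smaller sets whose intersection $S$ is a separating term. Every prime set lies in one of the two parts. Terms are prime, so each part has a block containing $S$. Join the two trees at these blocks, contracting the new edge if either block equals $S$. Rooting the tree and listing parents before children gives (a).

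Each $\Delta_0$-component of $V\setminus P$ lies in one branch of the tree at $P$, so its boundary is a term. Summing out a component produces a factor that depends only on its boundary. Hence $q\in M(\Delta_0)$ implies $q_P\in M(\Delta_0|P)$, and likewise for the closures. This proves (b).

Under Condition 2, the same summation applied to $p\in M(\Delta_1)$ gives $p_P\in M(\Delta_0|P)$. Now (c) follows from (b). ∎

## Appendix B. Proofs

### Proof of Theorem 1

**(i)⇔(ii).** By (1.1), (ii) implies (i). Suppose (ii) fails. The function $D$ is continuous, and it is smooth on positive tables. So there are a positive table $p$ and a direction $u$, with $u_A=0$, such that $\nabla^2D(p)[u,u]<0$. Both can be taken rational.

Write $u=\sum_i w_i(\delta_{x_i}-\delta_{\tilde x_i})$, where the $w_i>0$ are rational and $x_i,\tilde x_i$ differ in a single incomplete variable. Take a small rational $t>0$ and an $n$ that clears all denominators. Then $p+tu,\ p-tu,\ p,\dots,p$ are completions of one data set. For each $i$, it has $2ntw_i$ rows that lack the entry in which $x_i$ and $\tilde x_i$ differ. These rows are completed all as $x_i$, all as $\tilde x_i$, or half and half. For small $t$, (1.1) is a negative multiple of $n$. This also proves the last assertion of the theorem.

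**(iii)⇒(ii).** Put $F_j=A_j\cup B_j^*$. Since $A\in\Delta_1$ and $A_j\in\Delta_0$, (A.1) shows that $D$ equals

$$
\sum_j\{H_0(A_j\cup B_j)-H_1(A\cup B_j)\}
$$

plus a function of $p_A$.

The variables of $B_j\setminus B_j^*$ occur in no tested term. Therefore $F_j$ separates them from $A\setminus A_j$ in $\Delta_1$. The two models also agree on $A_j\cup B_j$, because a tested term there would lie in $F_j\in\Delta_0$. By (A.1), the $j$th summand equals $H(F_j)-H_1(A\cup B_j^*)$.

This is the minimum of $-H(Y_{A\setminus A_j}\mid Y_{F_j})$ over the fiber for $\Delta_1|(A\cup B_j^*)$. Conditional entropy is concave in the joint law, and the fiber is defined by linear constraints. Hence the minimum is convex in $p$.

**(ii)⇒(iii).** We proceed in five steps. "Minimal non-term" always refers to $\Delta_0$.

*Step 1. There are no disjoint sets $R\subseteq V$ and $Q\subseteq B$ such that $R$ is $\Delta_1$-connected, $Q$ is $\Delta_0$-connected, and $Q$ is $\Delta_0$-adjacent to at least two $\Delta_0$-components of $R$.*

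Suppose that $s\ge2$ components are adjacent to $Q$ and $s'$ are not. Let $Y_R\equiv\xi$ and $Y_Q\equiv z$, where $\xi$ is a fair coin and $z$ is binary. Then $H_1(V)=H(\xi,z)$. In the $\Delta_0$-fiber, each component of $R$ carries its own copy of $\xi$, so

$$
H_0(V)=H(z)+sH(\xi\mid z)+s'\log2,\qquad D=(s-1)H(\xi\mid z)+s'\log2 .
$$

The tables with $z=\xi$ and $z=1-\xi$ have the same $A$-margin, and both have $H(\xi\mid z)=0$. Their average has $H(\xi\mid z)=\log2$. This contradicts (ii).

*Step 2. A minimal tested term $G$ that meets $B$ consists of one complete and one incomplete variable.*

If $|G|\ge3$, Lemma A.1(d) with $y\in G\cap B$ contradicts (ii). If $G$ consists of two incomplete variables, then $D$ vanishes at the point masses $Y_G=(0,0)$ and $Y_G=(1,1)$, but equals $\log2$ at their average.

In particular, every $B_j$ is $\Delta_0$-connected.

*Step 3. Each $A_j$ belongs to $\Delta_0$.*

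Otherwise $A_j$ contains a minimal non-term $G$, and $G\in\Delta_1$. If $|G|=2$, then $R=G$ and $Q=B_j$ contradict Step 1.

If $|G|\ge3$, let $Y_G$ be uniform on the even cells, and let $Y_{B_j}\equiv1\{Y_G=e_i\}$ for distinct even cells $e_1,e_2$. The two resulting tables have the same $A$-margin. Both are $\Delta_0$-rigid by Lemma A.1(c), so both have $D=0$.

In their average $p$, the part with $Y_{B_j}\equiv0$ charges all even cells. Subtracting a small multiple of $\chi$ from that part preserves all $\Delta_0$-margins. Thus $p^{\Delta_0}$ charges odd cells, whereas $p^{\Delta_1}$ does not. Hence $D(p)>0$, a contradiction.

*Step 4. Every $y\in B_j^*$ is $\Delta_1$-adjacent to $O=A\setminus A_j$.*

Take a tested term containing $y$, and a minimal tested term $G$ inside it. It suffices to show that $G$ meets $O$. If $G\subseteq A$, this follows from Step 3.

Otherwise, by Step 2, $G=\{a,b\}$ with $a\in A$ and $b\in B_j$. If $a\in A_j$, some $\Delta_0$-path joins $b$ to $a$ through a nonempty interior $Q\subseteq B_j$. With $R=G$, this contradicts Step 1. So $a\in O$.

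*Step 5. Each $F_j$ belongs to $\Delta_0$.*

Otherwise $F_j$ contains a minimal non-term $G$. By Step 3, $G$ contains some $y\in B_j^*$. By Step 4 and $A\in\Delta_1$, the set $O$ is nonempty, $\Delta_1$-connected, and $\Delta_1$-adjacent to every vertex of $G$.

If $G=\{y,v\}$, join $y$ to $v$ by a $\Delta_0$-path with interior $Q\subseteq B_j$, and put $R=G\cup O$. The singleton $\{y\}$ is a $\Delta_0$-component of $R$, and $Q$ is adjacent to it and to the component of $v$. This contradicts Step 1.

If $|G|\ge3$, extend the tables of Lemma A.1(d) by $Y_O\equiv1\{Y_G=c\}$. In both tables this indicator is the same function of $Y_{G\setminus\{y\}}$, so their $A$-margins agree. By Lemma A.1(c), both tables and their average are $\Delta_1$-rigid. Thus $H_1(V)=H(G)$ at all three.

In $\Delta_0|(G\cup O)$, the term $G\cap A$ separates $G\cap B$ from $O$. By (A.1), $D$ equals $H_0(G)-H(G)$ plus a constant at these three tables. Lemma A.1(d) now contradicts (ii). ∎

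### Proof of Theorem 2

Replace tables by first and second moments, and entropy by Gaussian entropy. The maximum likelihood fit maximizes entropy subject to the clique margins (Dempster, 1972), so (1.1) and (A.1) still hold. Nonsingular moment arrays that agree on $A$ are realized by data sets with identical columns $A$. Hence non-negativity is again equivalent to convexity of $D$ with the $A$-moments fixed.

A residual covariance matrix is the minimum, in the positive semidefinite order, of affine functions of the moments. Since $\log\det$ is increasing and concave, Gaussian conditional entropy is concave in the moments. The proof of sufficiency therefore carries over.

For necessity, all minimal non-terms now have two elements. Only Step 1 and the two-variable case of Step 2 need new arguments.

For Step 2, take two laws with identity covariance whose means differ by $(1,1)$ on $G$ and agree elsewhere. Both have $D=0$. Their averaged moments have a nonzero correlation on $G$ and on no other pair, so $D>0$ there.

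For Step 1, let $\xi$ and the $\eta_v$ be independent standard normal variables. Define two laws by $Y_v=\xi+\varepsilon\eta_v$ on $R$, $Y_v=\pm\xi+\varepsilon\eta_v$ on $Q$, and $Y_v=\eta_v$ elsewhere. In the averaged moments, $R$ and $Q$ are uncorrelated.

For each of these three arrays, let $\rho_i$ be the size of a spanning forest of the $\Delta_i$-edges with nonzero correlation. As $\varepsilon\to0$,

$$
H_i(V)=\rho_i\log\varepsilon+O(1).
$$

The chain rule along the forest gives the upper bound. Using independent copies of $\xi$ in different trees preserves all clique margins and gives the lower bound.

Thus $D=s'\log(1/\varepsilon)+O(1)$ at the two laws, while $D=(s-1+s')\log(1/\varepsilon)+O(1)$ at their average. Convexity fails for small $\varepsilon$. ∎

### Proof of Lemma 1

Write $u(T)=\sum_xu(x)T(x)$ and $\Sigma=\mathrm E_p\operatorname{Var}_p(T\mid Y_A)$. In the mean coordinates of $M(\Delta_i)$, the Hessian of $-H_i(V)$ is the inverse covariance matrix of the sufficient statistic under $p^{\Delta_i}$. For $u_A=0$, block inversion gives

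$$
\nabla^2D(p)[u,u]=u(T)^\top\Sigma^{-1}u(T)-u(T_0)^\top J^{-1}u(T_0).\tag{B.1}
$$

The leading block of $\Sigma$ is $K$. So, relative to $\Sigma^{-1}$, this form has the eigenvalues $1-\lambda_i$ together with $k$ eigenvalues equal to one.

Expand (1.1) about $\bar p$. The linear terms cancel, and the limit in distribution is $m^{-1}\sum_\ell\nabla^2D(p)[Z_\ell-\bar Z,Z_\ell-\bar Z]$. Since $Z_\ell(T)\sim\mathcal N(0,r\Sigma)$, diagonalization gives (3.1). The law of large numbers gives (3.2). ∎

### Proof of Theorem 3

**(ii)** Let $\kappa$ be the sum of the squares of an orthonormal basis of $L(\Delta_0)$ in $L^2(q)$. It does not depend on the basis. We compute $\mathrm E_p\kappa$ in two ways.

First, split $L(\Delta_0)$ into the functions of $Y_A$ and the span of $T_0-\mathrm E_q(T_0\mid Y_A)$. Let $d_A$ be the dimension of the first space. Since $p_A=q_A$,

$$
\mathrm E_p\kappa=d_A+\operatorname{tr}(J^{-1}K)+\mathrm E_p(\beta^\top J^{-1}\beta),\qquad
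\beta=\mathrm E_p(T_0\mid Y_A)-\mathrm E_q(T_0\mid Y_A).\tag{B.2}
$$

Second, let $U_i=\{f\in L(\Delta_0|P_i):\mathrm E_q(f\mid Y_{S_i})=0\}$, in the notation of Lemma A.2. Each $S_i$ is a term, so these spaces and the constants span $L(\Delta_0)$. They are orthogonal by the Markov property of $q$. Hence $\kappa$ is a sum of functions of single blocks.

Under Condition 2, Lemma A.2(c) therefore gives $\mathrm E_p\kappa=\mathrm E_q\kappa=d_A+h-k$. Combining this with (B.2) and (3.2) yields

$$
r_0(p)=r\{1+\mathrm E_p(\beta^\top J^{-1}\beta)/k\}\ge r.\tag{B.3}
$$

The upper bound follows from $\lambda_i>0$.

**(i)** Let Condition 2 fail at the block $P$. Then $P$ contains a minimal non-term $G$ of one of two kinds. Either $G\in\Delta_1$, in which case we put $Q=\emptyset$, or some $\Delta_1$-connected set $Q\subseteq V\setminus P$ is $\Delta_1$-adjacent to every vertex of $G$.

For each small $\varepsilon>0$, we construct a $\Delta_1$-rigid table $p$ and a function $f\in L(\Delta_0)$ such that

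$$
\mathrm E_p\operatorname{Var}_p(f\mid Y_A)\ge\varepsilon/2,\qquad \mathrm E_qf^2=O(\varepsilon^{3/2}),\qquad\text{where } q=p^{\Delta_0}.\tag{B.4}
$$

This suffices. Both expectations are continuous in $p$, and $p$ is a limit of tables in $M(\Delta_1)$. Their ratio is a lower bound for $\max_i\lambda_i$ at those tables, so $\max_i\lambda_i$ is unbounded on $M(\Delta_1)$. All weights in (3.1) are at most one, and both claims follow.

In each case below, $q_P$ lies in the closure of $M(\Delta_0|P)$ by Lemma A.2(b).

*Case 1: $|G|\ge3$.* Since $A\in\Delta_0$, there is a $y\in G\cap B$. Choose distinct even cells $c,e_1,e_2$. Give mass $\varepsilon$ to each of $e_1,e_2,e_1'$, and spread the rest equally over the other even cells. Put $Y_Q\equiv1\{Y_G=c\}$. The table is $\Delta_1$-rigid, trivially if $Q=\emptyset$ and by Lemma A.1(c) otherwise.

By Lemma A.1(a), $q_G=p_G-t\chi$ with $0\le t\le\varepsilon$. There are at least four odd cells, each of mass at most $2\varepsilon$. The even cells other than $e_1,e_2$ have masses bounded away from zero. Lemma A.1(b) thus gives $(\varepsilon-t)^2=O(\varepsilon^4)$.

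The function $1\{Y_G=e_1\}-1\{Y_G=e_2\}$ is orthogonal to $\chi$, so it agrees on the cube with some $f\in L(\Delta_0|G)$. Then $\mathrm E_qf^2=2(\varepsilon-t)=O(\varepsilon^2)$.

Under $p$, $Y_A$ is a function of $Y_{G\setminus\{y\}}$, and finer conditioning can only reduce the expected conditional variance. The stratum $\{e_1,e_1'\}$ has probability $2\varepsilon$, and $f$ has variance $1/4$ within it. This proves (B.4).

*Case 2: $G=\{u,v\}$.* Let $S\subseteq P\setminus G$ be a minimal set separating $u$ from $v$ in $\Delta_0|P$. Let $C_u$ and $C_v$ be their $\Delta_0$-components in $P\setminus S$. By minimality, every vertex of $S$ is $\Delta_0$-adjacent to both components.

Because $P$ is prime, $S$ is not a term. So it contains a minimal non-term $F$, and we choose $y\in F\cap B$. The term $A$ cannot meet both components, so by symmetry we may assume $C_v\subseteq B$.

Put $Y_{C_u\cup Q}\equiv\xi$ and $Y_{C_v}\equiv\zeta$, and fix an even cell $c$ of $\{0,1\}^F$. Let $(Y_F,\xi,\zeta)$ have mass $\varepsilon$ at each of

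$$
(c,1,0),\qquad(c,0,1),\qquad(c',0,0).
$$

Spread the remaining mass equally over the cells $(e,0,0)$ with $e\ne c$ even.

This table is $\Delta_1$-rigid. Indeed, $C_u\cup Q$ and $C_v$ are $\Delta_1$-connected and $\Delta_1$-adjacent, so the law of $(\xi,\zeta)$ is determined. The pairwise margins force $Y_F=c$ whenever $\xi=1$ or $\zeta=1$. The remaining part vanishes at $c$ and at an odd cell, so Lemma A.1(a) determines it.

Now consider $q_P$. Its variables are still equal within $C_u$ and within $C_v$, and either common value being $1$ still forces $Y_F=c$. Also $q_F=p_F-t\chi$ with $0\le t\le2\varepsilon$. There are at least two odd cells, each of mass $O(\varepsilon)$, while the even cells other than $c$ have masses bounded away from zero. Lemma A.1(b), applied at $\xi=\zeta=0$, gives $q_P(c,0,0)=O(\varepsilon^2)$.

The margins of $\xi$ and $\zeta$ give $q_P(c,1,0)=q_P(c,0,1)=\varepsilon-q_P(c,1,1)$. No term of $\Delta_0$ meets both $C_u$ and $C_v$, so

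$$
q_P(c,1,0)^2=q_P(c,0,0)\,q_P(c,1,1)=O(\varepsilon^3).
$$

Hence $f=1\{Y_u=1\}-1\{Y_v=1\}$ has $\mathrm E_qf^2=O(\varepsilon^{3/2})$.

Under $p$, $Y_A$ is a function of $(Y_{F\setminus\{y\}},\xi)$. The cells $(c,0,1)$ and $(c',0,0)$ form one stratum of that variable. It has probability $2\varepsilon$, and $f$ has variance $1/4$ within it. This proves (B.4).

**(iii)** By (i) and (B.3), it remains to show, under Condition 2, that $\beta=0$ for every $p$ exactly when Condition 3 holds. Note that a gate separates its block from $A$ in the corresponding graph.

Assume Condition 3, and order the blocks so that $A\subseteq P_1$. We prove by induction that $p$ and $q$ agree on $P_i\cup A$. The case $i=1$ is Lemma A.2(c). For $i\ge2$, the common gate $\Gamma$ of $P_i$ lies in $S_i$, and hence in an earlier block. The Markov properties of $p$ and $q$ give

$$
p_{P_i\cup A}=p_{P_i}\,p_{\Gamma\cup A}/p_\Gamma=q_{P_i}\,q_{\Gamma\cup A}/q_\Gamma=q_{P_i\cup A}.
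$$

Every term of $\Delta_0$ lies in a block, so $\beta=0$.

Conversely, let $v$ belong to the $\Delta_1$-gate of $P$ but not to its $\Delta_0$-gate $\Gamma$. Take a simple $\Delta_1$-path from some $a\in A$ to $v$ with no other vertex in $P$. Put $\sigma_w=1\{Y_w=0\}-1\{Y_w=1\}$, and let

$$
p\propto\prod_{\{w,w'\}}(1+\sigma_w\sigma_{w'}/2),\tag{B.5}
$$

where the product runs over the edges of the path.

Then $p_P$ is uniform, and so is $q_P$. Under $q$, the variable $Y_v$ is independent of $Y_\Gamma$, and independent of $Y_A$ given $Y_\Gamma$. Thus $\mathrm E_q(\sigma_v\mid Y_A)=0$. But $\mathrm E_p(\sigma_v\sigma_a)>0$, so $\beta\ne0$. ∎

### Proof of Corollary 1

By Theorem 1, the form (B.1) is non-negative, so $r_0\ge0$. By Theorem 3, Condition 2 holds and $r_0\ge r$.

A minimal tested term cannot lie in $A$. By Step 2, it is therefore $\{a,v\}$ with $a\in A$ and $v\in B$. Use (B.5) with this single edge. Then $q$ is uniform and $\beta\ne0$, so (B.3) gives $r_0(p)>r$. ∎

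### Proof of Theorem 4

Here Condition 3 is automatic, and Condition 2 says that every block is a term. So (i)–(iii) are equivalent by Theorem 3.

As in the proof of Theorem 1, (iv) holds with constant $c$ exactly when $D-cH(V)$ is convex. By (B.1), convexity forces $1-\lambda_i\ge-c$ for all $i$ and $p$. This gives (iii).

If $\Delta_0$ is decomposable, its blocks are its $g$ maximal terms, and $H_0(V)=\sum_i\{H(P_i)-H(S_i)\}$. Therefore

$$
D-(g-1)H(V)=-\sum_{i=1}^g\{H(Y_V\mid Y_{P_i})+H(S_i)\},
$$

which is convex. This gives (iv) with $c=g-1$.

For sharpness, let $\pi$ be uniform on the indicator vectors of $S_1,\dots,S_g$. For small rational $\varepsilon$, put $p^{(1)}=(1-\varepsilon)\pi+\varepsilon\delta_{(1,\dots,1)}$ and $p^{(2)}=\dots=p^{(m)}=\pi$.

Consider the value of $H(W)$ at $\bar p$ minus its average over the $p^{(\ell)}$. This gap is $O(\varepsilon^2)$ if $W$ lies in some $S_i$. Otherwise $\pi_W$ does not charge the all-ones cell, and the gap is $(\varepsilon/m)\log m+O(\varepsilon^2)$. The second case includes $V$ and every $P_i$. Hence $k\hat r_L/(h\hat r_L^\lozenge)\to1-g$ as $\varepsilon\to0$. ∎

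## References

Asmussen, S. and Edwards, D. (1983). Collapsibility and response variables in contingency tables. *Biometrika* **70**, 567–578.

Bedrick, E. J. (1983). Adjusted chi-squared tests for cross-classified tables of survey data. *Biometrika* **70**, 591–595.

Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. *Ann. Statist.* **50**, 930–948. arXiv:2112.14995.

Chan, K. W. and Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statist. Sinica* **32**, 1489–1514. arXiv:1711.08822.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd edition. Wiley.

Csiszár, I. and Shields, P. C. (2004). Information theory and statistics: a tutorial. *Found. Trends Commun. Inf. Theory* **1**, 417–528.

Dempster, A. P. (1972). Covariance selection. *Biometrics* **28**, 157–175.

Grund, S., Lüdtke, O. and Robitzsch, A. (2023). Pooling methods for likelihood ratio tests in multiply imputed data sets. *Psychol. Methods* **28**, 1207–1221.

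Kent, J. T. (1982). Robust properties of likelihood ratio tests. *Biometrika* **69**, 19–27.

Lauritzen, S. L. (1996). *Graphical Models*. Oxford University Press.

Leimer, H.-G. (1993). Optimal decomposition by clique separators. *Discrete Math.* **113**, 99–123.

Malvestuto, F. M. and Moscarini, M. (2000). Decomposition of a hypergraph by partial-edge separators. *Theoret. Comput. Sci.* **237**, 57–79.

Meng, X.-L. and Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika* **79**, 103–111.

Rao, J. N. K. and Scott, A. J. (1984). On chi-squared tests for multiway contingency tables with cell proportions estimated from survey data. *Ann. Statist.* **12**, 46–60.

Takeuchi, K. (1976). Distribution of informational statistics and a criterion of model fitting (in Japanese). *Suri-Kagaku* **153**, 12–18.
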